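\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tail}{\overline{\Phi}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=\textup{(\alph*)},itemsep=1pt}

\title{Correlation thresholds for weak acyclicity\\ in many-action Gaussian games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Johnston, Savery, Scott and Tarbush showed that a large game with at least three players, independent payoffs and a pure Nash equilibrium is usually connected. In particular it is usually weakly acyclic: best responses can lead from every action profile to an equilibrium. We determine how far this extends when interests are partly aligned. Our payoffs are Gaussian and independent across profiles, with correlation $\rho$ between players. Fix $\rho\in(0,1)$ and the number of players $n\geq3$, and let the number of actions $k$ grow. With high probability the game is not connected, it is weakly acyclic if and only if $\rho\leq 3/(n+2)$, and it is better-response weakly acyclic if and only if $\rho\leq(3n-2)/((n-1)(n+2))$. Thus strong correlation destroys weak acyclicity, although perfect correlation guarantees it. We also find the limiting probability of weak acyclicity in the critical window. Finally, for fixed $\rho\in(0,1)$ and $n\to\infty$, both forms of weak acyclicity fail with high probability, uniformly in $k$.
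\end{abstract}

\section{Introduction}

Whether players who follow simple rules will find a Nash equilibrium depends on the game. \citet{HM} proved that no uncoupled, stationary rule with one period of recall finds a pure Nash equilibrium in every game that has one. There are, however, two very different settings in which best responses do well. If all players have the same payoffs, then every best-response path ends at an equilibrium. If their payoffs are independent, then the results of \citet{JSST23,JSST26} apply. They call a game \emph{connected} if it has a pure Nash equilibrium and best-response paths lead from every other kind of profile to every such equilibrium. \citet{JSST26} show that, among generic $n$-player $k$-action games with a pure Nash equilibrium, the connected fraction tends to a constant close to $1$ when $n\geq3$ is fixed and $k\to\infty$. They also show that it tends to $1$ as $n\to\infty$, uniformly in $k$.

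One might hope to extend the resulting convergence guarantee to the games in between, where interests are partly aligned. We show that this is possible only up to a sharp threshold. We use the Gaussian model of \citet{RS}, in which any two players' payoffs at the same profile have correlation $\rho$. For fixed $n\geq3$ and large $k$, every fixed $\rho\in(0,1)$ destroys connectedness. If $0<\rho\leq3/(n+2)$, then with high probability every profile can still reach \emph{some} equilibrium. This is better than the independent case, where the failure probability stays bounded away from zero. If $3/(n+2)<\rho<1$, then with high probability there is a cycle of four profiles that best responses can never leave. Allowing better responses raises the threshold only slightly. Both thresholds are asymptotic to $3/n$, so with many players a very small correlation is enough.

The value $3/(n+2)$ has a short explanation. A profile is a best response for $j$ given players with probability about $k^{-j/(1+(j-1)\rho)}$. There are about $k^{n+2}$ places for a four-cycle, and the cycle has no exit if each of its profiles is a best response for $n-1$ players. The exponents balance when
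\[
n+2=\frac{4(n-1)}{1+(n-2)\rho},
\]
that is, when $\rho=3/(n+2)$. Most of our work goes into showing that no other obstruction, of any size, appears first.

\paragraph*{Roadmap} Sections~\ref{sec:model}--\ref{sec:related} give the model, the results, their consequences for dynamics, and earlier work. Section~\ref{sec:graphs} states two structural theorems, and Section~\ref{sec:overview} reduces the threshold results to three lemmas. The remaining proofs occupy Sections~\ref{sec:prelim}--\ref{sec:many}.

\subsection{Model}\label{sec:model}

There are $n$ players, each with action set $[k]=\{1,\dots,k\}$. For $\rho\in[0,1]$, the random game $G(n,k,\rho)$ gives player $i$ the payoff
\[
u_i(a)=\sqrt{\rho}\,Z(a)+\sqrt{1-\rho}\,\xi_i(a)
\]
at the profile $a\in[k]^n$, where all the $Z(a)$ and $\xi_i(a)$ are independent standard normal variables. The vectors $U(a)=(u_1(a),\dots,u_n(a))$ are independent, and we write $\mu$ for their common law. Almost surely no player has two equal payoffs, and we assume this throughout.

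The \emph{better-response graph} has vertex set $[k]^n$. It has an edge $a\to b$ if $a$ and $b$ differ only in some coordinate $i$ and $u_i(b)>u_i(a)$. The \emph{best-response graph} keeps this edge only if $b_i$ is player $i$'s best response to the other players' actions. In both graphs the \emph{sinks}, the vertices with no outgoing edge, are the pure Nash equilibria. When $\rho=0$, the best-response graph has the distribution studied by \citet{JSST26}.

A game is \emph{weakly acyclic} if its best-response graph has a path from every vertex to some sink. It is \emph{better-response weakly acyclic} if its better-response graph does. It is \emph{connected} if its best-response graph has a sink, and has a path from every non-sink to every sink.

A \emph{trap} in a directed graph is a strongly connected set of at least two vertices that no edge leaves. A game is weakly acyclic exactly when it has no best-response trap, and likewise for better responses. A \emph{square} is a set of four profiles obtained by letting two players each range over two actions while the others stay fixed. A square is a best-response trap when it forms a directed four-cycle of best responses and, at each of its profiles, only one player is not best-responding. It is a better-response trap when, in addition, that player is always using their second-best action.

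\subsection{Results on game connectivity}

An event holds \emph{with high probability} if its probability tends to $1$. For $n\geq3$ put
\[
\rho_n=\frac{3}{n+2}\qquad\text{and}\qquad\rho_n'=\frac{3n-2}{(n-1)(n+2)}.
\]
Then $\rho_n<\rho_n'<1$. For three players these values are $3/5$ and $7/10$.

\begin{theorem}\label{thm:main}
Fix $n\geq3$ and $\rho\in(0,1)$. With high probability as $k\to\infty$, the game $G(n,k,\rho)$ has the following properties.
\begin{enumerate}
\item It has a pure Nash equilibrium, but it is not connected.
\item If $\rho\leq\rho_n$, it is weakly acyclic. If $\rho>\rho_n$, it has a square best-response trap.
\item If $\rho\leq\rho_n'$, it is better-response weakly acyclic. If $\rho>\rho_n'$, it has a square better-response trap.
\end{enumerate}
\end{theorem}

Since $G(n,k,1)$ is always weakly acyclic, the limiting probability of weak acyclicity is not monotone in $\rho$. It equals $1$ on $(0,\rho_n]$, equals $0$ on $(\rho_n,1)$, and equals $1$ again at $\rho=1$. Our second result describes the transition at $\rho_n$.

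\begin{theorem}\label{thm:window}
Fix $n\geq3$ and $x\in\mathbb{R}$, and let
\[
\rho=\frac{3}{n+2}+\frac{4(n-1)}{(n+2)^2}\cdot\frac{\frac32\log\log k+x}{\log k}.
\]
As $k\to\infty$, the number of best-response traps of $G(n,k,\rho)$ converges in distribution to a Poisson variable with mean $A_ne^{(n-2)x}$, where
\[
A_n=\frac{n(n-1)}{64\,(4\pi)^{3(n-2)/2}}\left(\frac{n+2}{n-1}\right)^{2n-2}\Gamma\!\left(\frac{n+2}{4n-4}\right)^{4n-4}.
\]
In particular, the probability of weak acyclicity tends to $\exp(-A_ne^{(n-2)x})$.
\end{theorem}

The third result concerns many players and holds for every number of actions.

\begin{theorem}\label{thm:many}
There is an $n_0$ such that the following holds whenever $n\geq n_0$, $k\geq2$ and $1000/n\leq\rho\leq1-2^{-n/5}$. With probability at least $1-\exp(-k^{n/10})$, the game $G(n,k,\rho)$ has both a pure Nash equilibrium and a square better-response trap.
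\end{theorem}

Hence, for every fixed $\rho\in(0,1)$,
\[
\lim_{n\to\infty}\ \sup_{k\geq2}\ \Prob\big(G(n,k,\rho)\text{ is weakly acyclic}\mid\text{it has a pure Nash equilibrium}\big)=0.
\]
At $\rho=0$, Theorem~2 of \citet{JSST26} shows that even the infimum over $k$ tends to $1$. We have not optimised the constants in Theorem~\ref{thm:many}, but by Theorem~\ref{thm:main} the lower limit $1000/n$ has the right order for a statement that is uniform in $k$.

\subsection{Implications for adaptive dynamics}

As in \citet{JSST26}, we ask for convergence from every starting point. A dynamic \emph{succeeds} on a game if, from every initial profile, play almost surely reaches a pure Nash equilibrium and stays there. We make no claim of failure from a typical initial profile.

Call a dynamic \emph{best-replying} if a player who changes action always changes to a best response against the previous profile. Call it \emph{improving} if the change is always to a better response. Subject to this, it may use any information or memory, and several players may move at once.

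We also consider three particular dynamics, all uncoupled and stationary with one period of recall. Under the \emph{best-response dynamic with inertia}, each player independently best-responds with probability $1/2$ and otherwise stays put. The \emph{better-response dynamic with inertia} is the same, except that the player chooses a uniformly random better response if there is one. Under the \emph{random search} of \citet{HM}, players who are best-responding stay put and the others choose uniformly from all their actions.

\begin{proposition}\label{prop:dynamics}
Fix $n\geq3$ and $\rho\in(0,1)$. With high probability as $k\to\infty$, the following hold for $G(n,k,\rho)$.
\begin{enumerate}
\item If $\rho\leq\rho_n$, the best-response dynamic with inertia succeeds. If $\rho>\rho_n$, no best-replying dynamic succeeds.
\item If $\rho\leq\rho_n'$, the better-response dynamic with inertia succeeds. If $\rho>\rho_n'$, no improving dynamic succeeds.
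\item Random search succeeds.
\end{enumerate}
\end{proposition}

So for $\rho_n'<\rho<1$ convergence can still be guaranteed, but only if players sometimes switch to an action that is worse against the previous profile.

\begin{proof}
A best-replying dynamic cannot leave a square best-response trap, and an improving dynamic cannot leave a square better-response trap. Theorem~\ref{thm:main} therefore gives the negative statements.

Each of the three particular dynamics is a finite Markov chain whose absorbing states are the pure Nash equilibria. It succeeds if an equilibrium is accessible from every state (see also \citealp{Young}). The first two can follow any edge of the corresponding graph, which gives the rest of (a) and (b). Random search can follow any best-response edge, and it can also make any unilateral move of a player who is not best-responding. Part (c) now follows from Theorem~\ref{thm:bounded}(a) below.
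\end{proof}

\subsection{Related work}\label{sec:related}

The closest results are those of \citet{JSST23,JSST26} for independent payoffs, and we use their description of best responses through winners of lines. Other work on independent payoffs includes \citet{ACSZ}, on many players with two actions, and \citet{ACH}, who separate best from better responses for two players. Traps are the non-trivial sink equilibria of \citet{GMV}. Their name comes from the literature on random games.

\citet{RS} studied the number of pure Nash equilibria in the Gaussian model and showed that it diverges under positive correlation. The existence of equilibria in our theorems is therefore not new. \citet{MQS} interpolate differently between independent and common payoffs. They prove that, for two players, any fixed positive weight on common payoffs makes best-response dynamics from a given profile converge with high probability. \citet{KLZ} describe the best-response cycles in five classes of random two-player games.

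Dynamics with correlated payoffs have also been simulated. \citet{PHF} consider two players. \citet{AMP} use the present model, and find that with three or four players simultaneous best responses from a given profile usually converge when $\rho$ is near $1$. \citet{COP} prove convergence to sets of approximate equilibria in games close to potential games. These findings are consistent with ours, which concern exact equilibria and all starting points. We know of no earlier threshold for weak acyclicity under correlated payoffs.

Several of our tools are standard. Section~\ref{sec:prelim} uses the classical expansion of a Gaussian density near a corner \citep{Savage}, and Section~\ref{sec:plant} uses sprinkling together with a second-moment bound on a likelihood ratio. Like \citet{JSST26}, we explore the graph by a branching process. Their proof joins the explorations through long cycles in two-player subgames. We instead continue each exploration until it is large enough to meet one of many sinks.

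\section{Correlated subgraphs of directed Hamming graphs}\label{sec:graphs}

A \emph{line in dimension $i$} is a set of $k$ vertices that agree outside coordinate $i$. We rank its vertices by $u_i$ and call the top one its \emph{winner}. In the best-response graph, every other vertex of the line sends an edge to the winner. Thus a sink wins all $n$ of its lines. A \emph{source}, a vertex with no incoming edge, wins none. The word \emph{reach} always refers to paths in the best-response graph, possibly of length zero. Two distinct vertices are \emph{neighbours} if they share a line, and a set is \emph{linked} if it is connected under this relation.

Until the end of Section~\ref{sec:plant} we assume that
\begin{equation}\label{eq:standing}
n\geq3\text{ is fixed},\qquad k\to\infty,\qquad\rho=\rho(k)\to\rho_0\in(0,1).
\end{equation}
Constants may depend on $n$ and $\rho_0$, and $k$ is taken to be large. Our main structural result rules out large traps on both sides of the thresholds.

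\begin{theorem}\label{thm:bounded}
Under \eqref{eq:standing}, there is a constant $K$ such that, with high probability,
\begin{enumerate}
\item on every line, one of the top $K$ vertices can reach a sink;
\item every best-response trap and every better-response trap has fewer than $K$ vertices.
\end{enumerate}
\end{theorem}

Connectedness fails for a local reason.

\begin{theorem}\label{thm:isolated}
Under \eqref{eq:standing}, with high probability there is a sink all of whose neighbours are sources.
\end{theorem}

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:window} and \ref{thm:bounded}}\label{sec:overview}

Let $\Phi$ be the standard normal distribution function and let $\tail=1-\Phi$. For $j\in[n]$ put
\[
\kappa_j=1+(j-1)\rho\qquad\text{and}\qquad\alpha_j=j/\kappa_j.
\]
The sequence $\alpha_j$ is increasing and concave, with $\alpha_1=1$. Each $\alpha_j$ with $j\geq2$ is strictly decreasing in $\rho$, and
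\begin{equation}\label{eq:thresholds}
\alpha_{n-1}=\frac{n+2}{4}\ \text{ at }\rho=\rho_n,\qquad\alpha_n=\frac{n+2}{4}\ \text{ at }\rho=\rho_n'.
\end{equation}

We first single out the vertices that have a realistic chance of winning a line.

\begin{definition}
Let $p=(\log k)^2/k$ and define $\tau$ by $\tail(\tau)=p$. A vertex $a$ is an \emph{$i$-candidate} if $u_i(a)\geq\tau$. It is a \emph{candidate} if this holds for some $i$, and a \emph{double candidate} if it holds for at least two values of $i$.
\end{definition}

The next lemma is proved in Sections~\ref{sec:growth} and~\ref{sec:plant}. Since $\rho_0<1$, double candidates are rare, so best-response paths branch and spread out. Since $\rho_0>0$, there are enough sinks for these paths to find one.

\begin{lemma}\label{lem:reach}
There is a constant $K$ such that, with high probability, every linked set of $K$ candidates contains a vertex that can reach a sink.
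\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Take $K$ from Lemma~\ref{lem:reach} and assume its conclusion. The number of $i$-candidates on a line in dimension $i$ is binomial with mean $(\log k)^2$. By Chernoff's inequality and a union bound, we may also assume that the top $K$ vertices of every line are candidates. They form a linked set, so (a) holds.

Let $S$ be a trap in either graph. It is linked, and none of its vertices can reach a sink. If $S$ is a best-response trap, then each of its vertices wins a line and so is a candidate. If $S$ is a better-response trap, then its vertices on any line occupy the top places of that line. By (a) they occupy fewer than $K$ places, so again they are all candidates. A linked set with at least $K$ vertices has a linked subset with exactly $K$. Hence $|S|<K$.
\end{proof}

Traps of bounded size can be counted. We prove the following two lemmas in Section~\ref{sec:small}.

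\begin{lemma}\label{lem:small}
Fix $K$. If $\rho_0\leq\rho_n$, then with high probability every best-response trap with fewer than $K$ vertices is a square. If $\rho\leq\rho_n'$ for all $k$, then with high probability there is no better-response trap with fewer than $K$ vertices.
\end{lemma}

\begin{lemma}\label{lem:squares}
Let $X$ and $X'$ count the square best-response traps and the square better-response traps. For each fixed $r\geq1$, their $r$th factorial moments are $(1+o(1))\lambda^r$ and $(1+o(1))(\lambda')^r$ respectively, where $\lambda'=k^{n+2-4\alpha_n+o(1)}$ and
\[
\lambda=\frac{n(n-1)}{4}\cdot\frac{\Gamma(1/\kappa_{n-1})^{4n-4}}{\kappa_{n-1}^2(1-\rho)^{2n-4}}\cdot\frac{k^{n+2-4\alpha_{n-1}}}{(4\pi\log k)^{2(n-1-\alpha_{n-1})}}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sink given by Theorem~\ref{thm:isolated} can be reached from only $n(k-1)$ other vertices. There are at least $k^n-k^{n-1}$ non-sinks, so (a) follows.

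If $\rho\leq\rho_n$, then $\lambda\to0$ by \eqref{eq:thresholds}. At $\rho=\rho_n$ this is due to the logarithmic factor. So with high probability there is no square best-response trap, and Theorem~\ref{thm:bounded} and Lemma~\ref{lem:small} exclude all other best-response traps. If $\rho\leq\rho_n'$, the same two results exclude all better-response traps.

If $\rho>\rho_n$, then $\lambda\to\infty$. Lemma~\ref{lem:squares} gives $\E X\sim\lambda$ and $\operatorname{Var}X=o(\lambda^2)$, so $X>0$ with high probability by Chebyshev's inequality. The same argument applies to $X'$ when $\rho>\rho_n'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Here $\rho_0=\rho_n$. By Theorem~\ref{thm:bounded} and Lemma~\ref{lem:small}, the number of best-response traps equals $X$ with high probability. At $\rho_n$ we have $\kappa_{n-1}=4(n-1)/(n+2)$ and $1-\rho=(n-1)/(n+2)$, and the derivative of $-4\alpha_{n-1}$ with respect to $\rho$ is $(n-2)(n+2)^2/(4(n-1))$. Taylor's theorem gives
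\begin{align*}
(n+2-4\alpha_{n-1})\log k&=(n-2)\big(\tfrac32\log\log k+x\big)+o(1),\\
2(n-1-\alpha_{n-1})&=\tfrac32(n-2)+O(\log\log k/\log k).
\end{align*}
Thus $\lambda\to A_ne^{(n-2)x}$, and the result follows from Lemma~\ref{lem:squares} by the method of moments.
\end{proof}

\section{Preliminaries}\label{sec:prelim}

We use the following standard facts.
\begin{itemize}[itemsep=1pt]
\item \emph{Chernoff's inequality.} If $Y$ is binomial, then $\Prob(Y\geq2m)\leq e^{-m/3}$ for $m\geq\E Y$, and $\Prob(Y\leq\E Y/2)\leq e^{-\E Y/8}$.
\item \emph{The method of moments} \citep[Chapter~1]{Bollobas}. If for every $r$ the $r$th factorial moments of a sequence of non-negative integer variables tend to $m^r$, then the sequence converges in distribution to a Poisson variable with mean $m$.
\item \emph{Harris's inequality} \citep{Harris}. For increasing events in a family of independent real variables, the probability of the intersection is at least the product of the probabilities.
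\item \emph{The bounded differences inequality} \citep{McDiarmid}. If $Y$ is a function of $N$ independent variables and changing one of them changes $Y$ by at most $c$, then $\Prob(Y\leq\E Y-y)\leq\exp(-2y^2/(Nc^2))$ for $y>0$.
\end{itemize}

\subsection{The top places on a few lines}

The covariance matrix $\Sigma_j$ of $j$ payoffs at one vertex satisfies $\Sigma_j\mathbf1=\kappa_j\mathbf1$ and has determinant $\kappa_j(1-\rho)^{j-1}$. Their joint density at $z\mathbf1+y$ is therefore
\begin{equation}\label{eq:density}
c_j\exp\Big(-\frac{\alpha_jz^2}{2}-\frac{z}{\kappa_j}\sum_iy_i-\frac12y^{\mathsf T}\Sigma_j^{-1}y\Big),\qquad c_j=\big((2\pi)^j\kappa_j(1-\rho)^{j-1}\big)^{-1/2}.
\end{equation}
Substituting $y=x/z$ and integrating over $x\geq0$ shows that, if $z\to\infty$,
\begin{equation}\label{eq:tail}
\Prob\big(u_1(a),\dots,u_j(a)\geq z\big)\sim c_j\kappa_j^jz^{-j}e^{-\alpha_jz^2/2}=\tail(z)^{\alpha_j+o(1)}.
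\end{equation}
Define $t$ by $\tail(t)=1/k$, so that $t^2\sim2\log k$ and $e^{-t^2/2}\sim\sqrt{2\pi}\,t/k$. Put
\begin{equation}\label{eq:g}
g_j=c_jt^{-j}e^{-\alpha_jt^2/2}\sim\frac{k^{-\alpha_j}}{\sqrt{\kappa_j(1-\rho)^{j-1}}\,(4\pi\log k)^{(j-\alpha_j)/2}}.
\end{equation}

A \emph{pattern} is a set of lines, each equipped with a non-empty ordered list of distinct vertices on it. The \emph{vertices of the pattern} are those that are listed, and the \emph{weight} $j(a)$ of such a vertex is the number of lists containing it. The pattern \emph{occurs} if each list gives the top places of its line, in order. For a line $L$ with list $a^1,\dots,a^m$, put
\[
h_L=\int_{x_1>\dots>x_m}\exp\Big(-\sum_{r=1}^m\frac{x_r}{\kappa_{j(a^r)}}-e^{-x_m}\Big)\,dx=\frac{\Gamma(\theta_m)}{\theta_1\cdots\theta_{m-1}},\qquad\text{where }\theta_r=\sum_{q=1}^r\frac1{\kappa_{j(a^q)}}.
\]
For bounded $m$, this is bounded away from $0$ and $\infty$.

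\begin{lemma}\label{lem:pattern}
Uniformly over patterns with a bounded number of vertices, a pattern with vertex set $S$ occurs with probability
\[
(1+o(1))\prod_{a\in S}g_{j(a)}\prod_Lh_L.
\]
\end{lemma}

\begin{proof}
There are finitely many possibilities for the incidence structure of the lists, so we may fix it. Whenever $a$ is listed on its line in dimension $i$, write $u_i(a)=t+x_{a,i}/t$. By \eqref{eq:density}, the vector $x$ has density
\[
\prod_{a\in S}g_{j(a)}\cdot\exp\Big(-\sum_{a,i}\frac{x_{a,i}}{\kappa_{j(a)}}\Big)
\]
times a factor that is at most $1$ and tends to $1$ pointwise. Let $x_L$ be the coordinate of $x$ belonging to the last vertex listed on $L$. The pattern occurs exactly when $x$ respects the order of each list and, on each line $L$, the relevant payoff of every unlisted vertex is below $t+x_L/t$. Let $R(x)$ be the conditional probability of this second requirement given $x$.

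Each line $L$ of the pattern has $k-O(1)$ vertices that lie neither in $S$ nor on another line of the pattern. They contribute to $R(x)$ an independent factor $\Phi(t+x_L/t)^{k-O(1)}$, which tends to $\exp(-e^{-x_L})$.

There are $O(1)$ other conditions, and each has conditional probability tending to $1$. This is clear for a vertex outside $S$. For a vertex of weight $j$, an unlisted payoff is conditionally normal with variance at most $1$ and mean $(j\rho/\kappa_j)t+o(1)$. The ratio $j\rho/\kappa_j=1-(1-\rho)/\kappa_j$ is bounded away from $1$, which proves the assertion. Hence
\[
R(x)\to\prod_L\exp(-e^{-x_L})\qquad\text{and}\qquad R(x)\leq\prod_L\Phi(t+x_L/t)^{k/2}.
\]

To justify passing to the limit under the integral, we show that
\begin{equation}\label{eq:dominate}
\Phi(t-y/t)^{k/2}\leq e^{-y^2/16}\qquad\text{for all }y\geq0.
\end{equation}
If $y\leq t^2$, shifting the normal density gives $\tail(t-y/t)\geq\tail(t)e^{y-y^2/(2t^2)}\geq e^{y/2}/k$. Since $e^{y/2}\geq y^2/8$, this implies \eqref{eq:dominate}. If $y>t^2$, put $v=y/t-t$. Then $\Phi(-v)\leq\frac12e^{-v^2/2}\leq e^{-(1+v^2)/2}$ and $y^2\leq2t^4(1+v^2)$, so \eqref{eq:dominate} follows from $k\geq2t^4$.

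We also have $e^{-w/\kappa_j}\leq e^{-w}+e^{-w/n}$ for all real $w$. Together with \eqref{eq:dominate}, this gives a bound independent of $k$ that is integrable over the region where $x$ respects the lists. Dominated convergence completes the proof.
\end{proof}

\subsection{The geometry of traps}

For a non-empty set $S\subseteq[k]^n$, let $D_i(S)=|\{a_i:a\in S\}|-1$ and $D(S)=\sum_iD_i(S)$. Let $\ell(S)$ be the number of lines meeting $S$. By choosing the coordinate values first, we see that
\begin{equation}\label{eq:count}
\text{for fixed $s$, there are $O(k^{n+D})$ sets $S$ with $|S|=s$ and $D(S)=D$.}
\end{equation}

\begin{lemma}\label{lem:geometry}
Let $S$ be a linked set, and write $s=|S|$, $D=D(S)$ and $\ell=\ell(S)$.
\begin{enumerate}
\item We have $s\geq D+1$ and $\ell\geq n+(n-1)D$.
\item If $S$ is a trap in either graph, then $s\geq D+2\geq4$. If moreover $S$ is not a square, then $\ell+3s\geq4(n+D)+1$.
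\end{enumerate}
\end{lemma}

\begin{proof}
Order $S$ so that each vertex after the first has an earlier neighbour. Each of these vertices introduces at most one new coordinate value, so $s\geq D+1$. Deleting coordinate $i$ maps $S$ onto a linked set, whose elements correspond to the lines in dimension $i$ meeting $S$. There are therefore at least $1+D-D_i(S)$ such lines. Summing over $i$ proves (a).

Now let $S$ be a trap. It contains a directed cycle, which cannot lie in one line. Label the cycle $v^1,\dots,v^m$ so that the two edges at $v^m$ have different dimensions. Every coordinate of $v^m$ then agrees with that of $v^{m-1}$ or $v^1$. If we begin the ordering above with $v^1,\dots,v^m$, then $v^m$ introduces no new value. Hence $s\geq D+2$.

Let $d$ be the number of coordinates that vary on $S$, so that $2\leq d\leq D$. In each of the other $n-d$ dimensions exactly $s$ lines meet $S$. Thus $\ell\geq(n-d)s+d+(d-1)D$, which rearranges to
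\[
\ell+3s-4(n+D)\geq(n-d)(s-4)+3(s-D-2)+(d-2)(D-3).
\]
All three terms on the right are non-negative integers. Suppose that they all vanish. If $d=2$, then $s=4$ and $D=2$, so $S$ is a square.

Otherwise $d=D=3$ and $s=5$, so $S$ consists of five vertices of a $2\times2\times2$ cube. Each has at least two neighbours in $S$, since $S$ is strongly connected and has no directed two-cycle. The cube is bipartite, so three vertices of $S$ in one class must each be adjacent to both of the remaining vertices. This is impossible, as two vertices of a cube have at most two common neighbours.
\end{proof}

\section{The first traps to appear are squares}\label{sec:small}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Suppose that $S$ is a best-response trap with $s<K$ vertices and is not a square. Write $D=D(S)$ and $\ell=\ell(S)$. Every line meeting $S$ has its winner in $S$. Listing these winners gives one of $O(1)$ patterns on $S$. Its weights satisfy $1\leq j(a)\leq n-1$ and $\sum_aj(a)=\ell$.

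By concavity, for $1\leq j\leq n-1$,
\[
\alpha_j\geq1+(j-1)\frac{\alpha_{n-1}-1}{n-2}\geq1+\frac{j-1}{4}-o(1),
\]
where the second inequality uses $\rho_0\leq\rho_n$ and \eqref{eq:thresholds}. Lemma~\ref{lem:geometry}(b) now gives
\[
\sum_{a\in S}\alpha_{j(a)}\geq\frac{\ell+3s}{4}-o(1)\geq n+D+\frac14-o(1).
\]
By Lemma~\ref{lem:pattern}, \eqref{eq:g} and \eqref{eq:count}, the expected number of such traps is at most $k^{-1/4+o(1)}$.

If $S$ is a better-response trap, then its vertices occupy the top places on every line that meets it. So one of $O(1)$ patterns on $S$ with all weights equal to $n$ occurs. When $\rho\leq\rho_n'$, equations \eqref{eq:thresholds} and \eqref{eq:g} give $g_n=o(k^{-(n+2)/4})$. Since $D(S)\leq s-2$ and $s\geq4$, the expected number of better-response traps with $s$ vertices is
\[
O(k^{n+s-2}g_n^s)=o\big(k^{-(n-2)(s-4)/4}\big)=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:squares}]
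The number of cyclically oriented squares is
\[
N=2\binom n2\binom k2^2k^{n-2}\sim\frac{n(n-1)}4k^{n+2}.
\]
Distinct traps in the same graph are disjoint, so they cannot meet a common line: both would contain its winner. The $r$th factorial moment is therefore a sum over $r$-tuples of oriented squares of which no two meet a common line. There are $(1-o(1))N^r$ such tuples.

An oriented square is a best-response trap with that orientation exactly when each vertex wins all its lines except the one leading to its successor. This is a pattern with four vertices of weight $n-1$ and with $4n-4$ lists of length one. By Lemma~\ref{lem:pattern}, each tuple contributes
\[
(1+o(1))\big(g_{n-1}^4\,\Gamma(1/\kappa_{n-1})^{4n-4}\big)^r.
\]
The formula for $\lambda$ follows from \eqref{eq:g}.

For a better-response trap, each vertex must also be second on the line leading to its successor. All weights are then $n$, and the same calculation applies with $\lambda'=\Theta(Ng_n^4)$.
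\end{proof}

\section{Linked sets of candidates reach many lines}\label{sec:growth}

Since $\rho_0<1$, we can fix $\gamma\in(0,1/2)$ such that $\alpha_2\geq1+2\gamma$ for all large $k$. By \eqref{eq:tail}, a vertex is a double candidate with probability at most $k^{-1-\gamma}$. For a set $W$ of vertices, let $\Lambda(W)$ be the set of lines containing a vertex that can be reached from $W$. There are $nk^{n-1}$ lines in all, and in this section we prove the following.

\begin{lemma}\label{lem:growth}
For each $\delta\in(0,\gamma)$ there is a constant $K$ such that, with high probability, every linked set $W$ of $K$ candidates satisfies $|\Lambda(W)|\geq k^{n-1-\delta}$.
\end{lemma}

A \emph{subgrid of dimension $d$} is obtained by fixing $n-d$ coordinates, and a \emph{plane} is a subgrid of dimension two. Put $C=\lceil n/\gamma\rceil$.

\begin{lemma}\label{lem:sparse}
Fix $K$. With high probability,
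\begin{enumerate}
\item every plane contains at most $2k^{1-\gamma}$ double candidates;
\item every linked set $W$ of $K$ candidates has $D(W)\geq K-n$, and the lines meeting $W$ contain fewer than $C$ double candidates in total.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Chernoff's inequality and a union bound. By \eqref{eq:count}, the expected number of sets of $K$ candidates with $D<K-n$ is $O(k^{K-1}(np)^K)=o(1)$.

Suppose that the lines meeting $W$ contain $C$ double candidates. Adding them to $W$ gives a linked set of $s\leq K+C$ candidates, at least $C$ of which are double. By \eqref{eq:count} and Lemma~\ref{lem:geometry}(a), the expected number of such sets of size $s$ is
\[
O\big(k^{n+s-1}(np)^{s-C}k^{-(1+\gamma)C}\big)=k^{n-1-\gamma C+o(1)}=o(1).\qedhere
\]
\end{proof}

The idea for Lemma~\ref{lem:growth} is to start from many unexplored lines through $W$ and to double their number repeatedly. New lines behave almost independently as long as no plane is crowded with explored lines. We prevent crowding by following only routes that use every dimension in turn. Such routes soon leave any proper subgrid, and they seldom enter one.

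\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Put $M=\lceil10n/\delta\rceil$ and $K=n(M+n+C)$. Let $Q$ be the set of double candidates. Given a linked set $W$ of $K$ candidates, call a line in dimension $i$ \emph{free} if it meets $W$, avoids $Q$, and contains no $i$-candidate from $W$.

Suppose that $W$ is as in Lemma~\ref{lem:sparse}(b). By Lemma~\ref{lem:geometry}(a), it meets at least $n+(n-1)(K-n)\geq2K-n^2$ lines. At most $nC$ of these meet $Q$, and each vertex of $W\setminus Q$ prevents at most one more from being free. This leaves at least $K-n^2-nC=nM$ free lines, so some $M$ free lines have the same dimension.

Now fix a linked set $W$ of $K$ vertices, and condition on $Q$ and on $U(a)$ for $a\in W$. Assume that $W$ consists of candidates, that Lemma~\ref{lem:sparse}(a) holds, and that there are $M$ free lines in one dimension. All of this is determined by the conditioning. We will show that, conditionally,
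\begin{equation}\label{eq:goal}
\Prob\big(|\Lambda(W)|<k^{n-1-\delta}\big)=O(k^{-n}).
\end{equation}
The expected number of linked sets of $K$ candidates is $O(k^{n+K-1}(np)^K)=k^{n-1+o(1)}$. So the lemma follows from \eqref{eq:goal}, Lemma~\ref{lem:sparse} and a union bound.

\smallskip\noindent\emph{The exploration.} By symmetry we may take the $M$ free lines to be in dimension $1$. Call them \emph{seeds}. We will \emph{mark} lines, starting with the seeds. A vertex on a marked line is \emph{clean} if none of its other $n-1$ lines is marked or meets $W\cup Q$.

A \emph{step} processes a marked line $L$, in dimension $i$ say. It reveals which vertices of $L$ are $i$-candidates, and reveals $u_i$ at those vertices. The step \emph{succeeds} if $L$ has an $i$-candidate and all its $i$-candidates are clean. In that case we know the winner of $L$, and we mark one or two other lines through it, called the \emph{children} of $L$.

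The steps are organised in rounds. Let $\mathcal A_0$ be the set of seeds. In round $r$, take each $L\in\mathcal A_r$ in turn, process it, and mark the lines in dimensions $2$ and $3$ through its winner. From these two lines follow the respective sequences of dimensions
\[
(2,3,4,\dots,n,1)\qquad\text{and}\qquad(3,2,4,\dots,n,1),
\]
which for $n=3$ are $(2,3,1)$ and $(3,2,1)$. That is, process the current line and mark the line in the next dimension through its winner, until a line in dimension $1$ has been marked. If all $2n-1$ steps succeed, put the two final lines in $\mathcal A_{r+1}$. If a step fails, \emph{abandon} $L$ and go on to the next line of $\mathcal A_r$.

Every marked line belongs to $\Lambda(W)$. No line is marked twice, and marked lines other than seeds avoid $W\cup Q$. Put
\[
B=8n4^n\qquad\text{and}\qquad N_d=B^{n-d}k^{d-1-\delta}\quad(2\leq d\leq n).
\]
A subgrid of dimension $d\geq2$ \emph{overflows} if it contains more than $N_d$ marked lines. We stop as soon as a subgrid overflows or a round produces an empty set $\mathcal A_{r+1}$. If the whole grid overflows, then $|\Lambda(W)|>k^{n-1-\delta}$. It remains to show that the other ways of stopping are unlikely.

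\begin{claim}\label{cl:step}
Given the past, a step fails with probability at most $k^{-\delta/2}$. It succeeds with any specified vertex as winner with probability at most $2/k$.
\end{claim}

\begin{proof}
Suppose that we process $L$ in dimension $i$. Every other line meeting $L$ lies in one of the $n-1$ planes containing $L$. Each of these planes contains at most $N_2$ marked lines and at most $K+2k^{1-\gamma}$ vertices of $W\cup Q$. Hence only $O(k^{1-\delta})$ vertices of $L$ are not clean.

Each fact revealed so far concerns the payoffs at a single vertex, so the vectors $U(a)$ remain conditionally independent. The line $L$ avoids $Q$, and no vertex of $W$ on $L$ is an $i$-candidate. Consider any other vertex of $L$. If it is known to be a $j$-candidate for some $j\neq i$, then it is not an $i$-candidate, since it is outside $Q$. Otherwise it has been conditioned only on an event that holds whenever it is not a candidate. It is then an $i$-candidate with probability at most $p/(1-np)\leq2p$. So $L$ has an $i$-candidate that is not clean with probability $O(k^{-\delta}(\log k)^2)$.

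There are at least $k/2$ clean vertices, and all we know about them is that they are outside $Q$. Each is an $i$-candidate with probability at least $p-k^{-1-\gamma}\geq p/2$. The probability that none is an $i$-candidate is at most $e^{-pk/4}$, and the first statement follows. The second holds because the payoff vectors of the clean vertices are exchangeable.
\end{proof}

\begin{claim}\label{cl:survive}
The exploration stops because a round produces an empty set with probability $O(k^{-n})$.
\end{claim}

\begin{proof}
Given the past, each line of $\mathcal A_r$ is abandoned with probability at most $2nk^{-\delta/2}$. If $|\mathcal A_r|=m$, then at least $m/4$ lines are abandoned with probability at most
\[
2^m(2nk^{-\delta/2})^{m/4}\leq k^{-\delta m/10}.
\]
If this does not happen and the round is completed, then $|\mathcal A_{r+1}|\geq3m/2$. The probability in the claim is therefore at most $\sum_{m\geq M}k^{-\delta m/10}=O(k^{-n})$.
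\end{proof}

\begin{claim}\label{cl:overflow}
A proper subgrid overflows with probability at most $\exp(-\Omega(k^{1-\delta}))$.
\end{claim}

\begin{proof}
Fix a subgrid $F$ of dimension $d$, where $2\leq d<n$. A step \emph{enters} $F$ if it processes a line not contained in $F$ and succeeds with a winner in $F$.

A line that meets $F$ without lying in it meets $F$ in exactly one vertex. It also lies in one of the $n-d$ subgrids of dimension $d+1$ containing $F$. No subgrid has overflowed when a step begins, so at most $nN_{d+1}$ such lines are ever processed. By Claim~\ref{cl:step}, the number of steps entering $F$ is dominated by a $\operatorname{Bin}(\lfloor nN_{d+1}\rfloor,2/k)$ variable. It is at most $4nN_{d+1}/k$, except with probability $\exp(-\Omega(k^{1-\delta}))$.

In a chain of marked lines, each a child of the previous one, any $2n$ consecutive lines include all $n$ dimensions. They cannot all lie in $F$. Thus, tracing back fewer than $2n$ generations from a marked line in $F$, we find either a seed or a line whose processing entered $F$. Each line has fewer than $4^n$ descendants within this many generations, counting itself. Outside the exceptional event, the number of marked lines in $F$ is therefore at most
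\[
4^n\big(M+4nN_{d+1}/k\big)\leq BN_{d+1}/k=N_d.
\]
A union bound over the $O(k^n)$ subgrids proves the claim.
\end{proof}

Claims~\ref{cl:survive} and~\ref{cl:overflow} give \eqref{eq:goal}, which completes the proof of the lemma.
\end{proof}

\section{Sinks can be planted}\label{sec:plant}

We now prove Lemma~\ref{lem:reach} and Theorem~\ref{thm:isolated}. Positive correlation creates so many sinks that we can add some more, in random positions, with almost no effect on the distribution of the game.

Since $\rho_0>0$, we can fix $\eta\in(0,1)$ such that $(1+\eta)\alpha_n\leq n-\eta$ for all large $k$. Define $\tau^*$ by $\tail(\tau^*)=k^{-1-\eta}$, and let $H=[\tau^*,\infty)^n$. By \eqref{eq:tail},
\[
q:=\mu(H)\geq k^{-n+\eta-o(1)}.
\]
Put $\delta=\min\{\gamma,\eta\}/10$ and $\varepsilon=k^{2\delta-n}$. Independently of $G=G(n,k,\rho)$, form a set $T$ by including each vertex independently with probability $\varepsilon$. Let $G^*$ be the game obtained by resampling $U(a)$, for each $a\in T$, from $\mu$ conditioned on $H$.

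\begin{lemma}\label{lem:plant}
The total variation distance between the laws of $G$ and $G^*$ tends to $0$. With high probability, any two vertices of $T$ differ in every coordinate, and every vertex of $T$ is a sink of $G^*$.
\end{lemma}

\begin{proof}
The payoff vectors of $G^*$ are independent, and each has density $1-\varepsilon+(\varepsilon/q)\mathbf1_H$ with respect to $\mu$. This density has second moment $1-\varepsilon^2+\varepsilon^2/q$. So the likelihood ratio of $G^*$ with respect to $G$ has mean $1$ and second moment at most
\[
\exp(k^n\varepsilon^2/q)\leq\exp\big(k^{4\delta-\eta+o(1)}\big)=1+o(1).
\]
The first statement follows by the Cauchy--Schwarz inequality.

The expected number of pairs in $T$ that agree in some coordinate is at most $nk^{2n-1}\varepsilon^2=o(1)$. Next, count the triples $(a,i,b)$ in which $a\in T$, the vertex $b$ is on the line in dimension $i$ through $a$, and $u_i(b)\geq\tau^*$ in $G$. Their expected number is at most $k^{2\delta}\cdot nk\cdot k^{-1-\eta}=o(1)$. If there are no such pairs or triples, then every vertex of $T$ wins all its lines in $G^*$.
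\end{proof}

It is therefore enough to prove both results for $G^*$.

\begin{proof}[Proof of Lemma~\ref{lem:reach}]
Take $K$ from Lemma~\ref{lem:growth}, and condition on a game $G$ that satisfies its conclusion. For each linked set $W$ of $K$ candidates in $G$, the lines of $\Lambda(W)$ cover at least $k^{n-\delta}/n$ vertices. The set $T$ misses them all with probability at most $\exp(-k^\delta/n)$. There are at most $k^{nK}$ choices of $W$, so with high probability $T$ meets a line of $\Lambda(W)$ for every one of them. Assume this, and assume that all vertices of $T$ are sinks of $G^*$.

Let $W$ be a linked set of $K$ candidates in $G^*$. If $W$ meets $T$, then it contains a sink. Otherwise its vertices are also candidates in $G$. There is then a best-response path in $G$ from $W$ to a vertex on a line meeting $T$. Stop the path at the first such vertex. The lines along which it has moved avoid $T$, so it is also a best-response path in $G^*$. In $G^*$, its last vertex either belongs to $T$ or sends an edge to a vertex of $T$.
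\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:isolated}]
Call a vertex $a$ \emph{quiet} if, in $G$, no neighbour of $a$ wins a line that avoids $a$. Condition on the payoffs at the neighbours of $a$. Let $b$ be a neighbour, and let $L$ be a line through $b$ that avoids $a$, in dimension $j$ say. The other vertices of $L$ differ from $a$ in exactly two coordinates. So the event that $b$ does not win $L$ has conditional probability $1-\Phi(u_j(b))^{k-1}$, and it is increasing in the variables $Z$ and $\xi$ at those vertices.

We apply Harris's inequality and then average over the independent vectors $U(b)$. Since $\E\,\Phi(u_j(b))^{k-1}=1/k$, we obtain
\[
\Prob(a\text{ is quiet})\geq\prod_b\E\prod_j\big(1-\Phi(u_j(b))^{k-1}\big)\geq\Big(1-\frac{n-1}{k}\Big)^{n(k-1)}\geq2e^{-n^2},
\]
where $j$ ranges over the $n-1$ coordinates in which $b$ agrees with $a$.

Changing one payoff vector changes the winners of at most $n$ lines, and so changes the number of quiet vertices by at most $2n^2k$. By the bounded differences inequality, there are at least $e^{-n^2}k^n$ quiet vertices, except with probability $\exp(-\Omega(k^{n-2}))$. Hence with high probability $T$ contains a quiet vertex $a$.

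By Lemma~\ref{lem:plant}, we may assume that $a$ is a sink of $G^*$ and that all other vertices of $T$ differ from $a$ in $n\geq3$ coordinates. The lines that pass through a neighbour of $a$ and avoid $a$ then have the same payoffs in $G^*$ as in $G$. The lines through $a$ are won by $a$. So every neighbour of $a$ is a source of $G^*$.
\end{proof}

\section{Many-player games have square traps}\label{sec:many}

We now drop assumption \eqref{eq:standing}. To prove Theorem~\ref{thm:many}, we take many well-separated squares. On each we ask for the common component $Z$ to be large and almost constant, so that the private components $\xi_i$ decide the directions of its four edges.

\begin{proof}[Proof of Theorem~\ref{thm:many}]
A Hamming ball of radius two in $[k]^{n-2}$ has at most $n^2k^2$ elements. So we can greedily choose at least $k^{n-4}/n^2$ points $y\in[k]^{n-2}$ at pairwise distance at least three. For each, let $S_y=\{1,2\}^2\times\{y\}$. The unions of the lines meeting different squares $S_y$ are disjoint, so the payoffs on them are independent.

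Fix $S=S_y$ and any orientation of its four edges. Put $\sigma=\sqrt{1-\rho}$ and $\beta=4\sqrt{\log k}$, so that $\beta>1$ and $\tail(\beta)\leq k^{-8}$. Consider the following conditions.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For each $v\in S$, we have $2\beta\leq\sqrt\rho\,Z(v)\leq2\beta+\sigma$.
\item For each oriented edge $v\to v'$ of $S$, in dimension $i$ say, we have $0\leq\xi_i(v)\leq1$ and $\xi_i(v')>2$.
\item For each $v\in S$ and $i\geq3$, we have $\xi_i(v)>-\beta$.
\item For each $i$ and each $w\notin S$ on a line in dimension $i$ meeting $S$, we have $u_i(w)<\beta$.
\end{enumerate}
Suppose that they all hold. Every payoff at every vertex of $S$ exceeds $\beta$, so no better-response edge leaves $S$. For each oriented edge we have $u_i(v')>2\beta+2\sigma\geq u_i(v)$, so the better-response edges inside $S$ follow the chosen orientation. A cyclic orientation makes $S$ a better-response trap. An orientation with two edges pointing to the same vertex makes that vertex a pure Nash equilibrium.

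Since $S$ is a product set, each vertex outside $S$ lies on at most one line meeting $S$. All the individual requirements above are therefore independent. Each of the four in (i) asks for $Z(v)$ to lie in an interval of length at least $\sigma$ inside $[0,3\beta/\sqrt\rho]$, and so has probability at least $\sigma k^{-72/\rho}/\sqrt{2\pi}$. The probability of (ii) is a positive absolute constant. There are at most $4nk$ requirements in (iii) and (iv), and they all hold with probability at least
\[
(1-k^{-8})^{4nk}\geq e^{-8n/k^7}\geq e^{-n/16}\geq k^{-n/10}.
\]
Our assumptions give $\sigma^4\geq k^{-2n/5}$ and $288/\rho\leq3n/10$. Hence (i)--(iv) hold with probability at least $ck^{-4n/5}$, for an absolute constant $c>0$.

We apply this to each of the two orientations, using independence between the squares. The probability that the game lacks a square better-response trap or lacks a pure Nash equilibrium is at most
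\[
2\exp\big(-ck^{n/5-4}/n^2\big).
\]
Once $n$ is large, this is at most $\exp(-k^{n/10})$ for every $k\geq2$.
\end{proof}

\end{document}
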